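# Solving Linear Programs Exactly with Positive Resistors and Diodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a linear program (LP) can be solved exactly by an analog circuit made only of equal positive resistors, ideal diodes and one voltage source per constraint. The circuit is built in polynomial time from the rational constraint matrix and cost vector. For every real right-hand side, its steady-state potentials are unique and either give an optimizer or report infeasibility. This removes the negative resistors, the critical cost voltage and the boundedness assumptions from the equivalence theorem of Vichik and Borrelli. With parasitic capacitances, the circuit converges globally at a rate that does not depend on the LP. The construction also solves strictly convex quadratic programs.

## I. Introduction

In Model Predictive Control (MPC), an optimization problem is solved repeatedly while only a few of its parameters change. For piecewise linear costs the problem is an LP,

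$$
\min_{V\in\mathbb R^n} c^TV\quad\text{s.t.}\quad A_{\rm eq}V=b_{\rm eq},\quad A_{\rm ineq}V\le b_{\rm ineq}.\tag{1}
$$

The cost $c$ and the stacked $m\times n$ matrix $A$ are fixed, and the stacked right-hand side $b\in\mathbb R^m$ varies. An analog solver receives $b$ through voltage sources and returns an optimizer as node potentials.

Vichik and Borrelli [1] designed such a solver as a resistor crossbar with diodes and one negative resistor per constraint. Their main theorem assumes that the primal and dual optimal sets are nonempty and bounded. It states that the steady states solve (1) whenever an external cost voltage is at most a critical value. That value depends on $b$ and is not quantified. The negative resistors are active devices, realized with amplifiers.

We prove an equivalence theorem that needs no active devices. Our circuit has polynomial size and no cost voltage, and it is exact for all real $b$. The only assumption on the rational data $(A,c)$ is that (1) has an optimizer for some $b$. To our knowledge, no exact polynomial-size circuit for general LPs was previously known without transformers or active elements.

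Two circuit ideas make this possible. First, addition and rectification can be performed by blocks whose inputs draw exactly the current of a fixed resistor, so that one stage does not distort another. Second, such blocks can be closed into feedback loops. Although a passive loop has very small gain, it can divide exactly by an integer that depends on the input.

The theorem concerns ideal components, as does that of [1], and it has a price. The circuit is much larger than the crossbar, and its source voltages are $b$ multiplied by an exponentially large constant. Section V shows that exponential voltages are unavoidable in the worst case, both for passive circuits and for the crossbar. We do not propose the construction as practical hardware.

Section II reviews earlier work. Section III builds the circuit, and Section IV proves the equivalence theorem. Examples follow in Section V and conclusions in Section VI.

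## II. Previous works

### A. Electrical networks for optimization

Dennis [2] related networks of sources, resistors and diodes to network flow problems. To represent an arbitrary constraint matrix he added ideal DC transformers, which Chua, Lin and Lum [3] realized with amplifiers. The solvers of Tank and Hopfield [4] and of Kennedy and Chua [5] also use amplifiers, as do recent designs [6], [7].

The crossbar of [1] was extended to quadratic programs in [8], and a stability criterion for it was given in [9]. The proof in [1] also describes a primal–dual circuit without a cost voltage. All these variants contain negative resistors.

Diode synthesis of piecewise linear functions goes back at least to Stern [10]. The closest result on our class of circuits is due to Scellier and Mishra [11]. They approximate rectified linear (ReLU) neural networks by resistor–diode networks with amplified inputs. Their error vanishes only as the ratio of conductances in successive layers tends to zero. Like [1] and [11], we represent a number by two opposite potentials. To eliminate the loading error we apply Zobel's constant-resistance principle [12] to nonlinear blocks.

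### B. Exact computation of piecewise linear maps

MPC laws can be represented exactly by ReLU networks whose size is governed by the number of affine pieces [13]. This number can be exponential. Hertrich and Loho [14] asked whether efficiently computable piecewise linear functions have small networks. The recent preprint [15], which works with $(\max,+,-)$ circuits, turns polynomial-time optimization over a polytope into two polynomial-size LPs valid for all real objectives.

We therefore claim no priority for the general passage from bit algorithms to exact computation on real inputs; see also [16]. The version proved below uses the decomposition of Frank and Tardos [17]. It removes the errors of continuous comparators by a median, a device also used in [18]. Our contribution is the exact passive realization, including the division required by the fractional slopes of an LP solution map.

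## III. Passive circuit for solving a linear program

Let $L$ be the binary length of the fixed problem data. "Polynomial" means bounded by a fixed polynomial in $L$. We construct a circuit for any map $f:\mathbb R^m\to\mathbb R^{n'}$ specified by these data, with $m,n'$ polynomial, that has the following properties.

**(P1)** Finitely many cones cover $\mathbb R^m$, and $f$ agrees with a linear map on each. Each cone is defined by inequalities $h^Tb\ge0$ with $h\in\mathbb Z^m$ and $\|h\|_1\le H$. Here $H$ is a known power of two and $\log H$ is polynomial.

**(P2)** A given algorithm computes $f(u)\in\mathbb Q^{n'}$ for $u\in\mathbb Z^m$ in time polynomial in $L$ and the length of $u$.

Section IV-C verifies these properties for the solution map of (1). We first describe the building blocks and then connect them.

### A. Matched blocks

An ideal diode $a\to k$ imposes $v_a\le v_k$. Its current from $a$ to $k$ is nonnegative, and is zero if $v_a<v_k$.

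A *line* is a pair of nodes marked $+$ and $-$. It *carries* $x$ if their potentials are $x$ and $-x$. Exchanging the two nodes negates the signal. A *termination* connects each node of a line to ground through $1\,\Omega$.

A block with input and output lines is *matched*, with map $\varphi$, if for every input vector $x$ there are potentials and branch currents such that:

- the branch laws hold, and Kirchhoff's current law (KCL) holds at the internal nodes;
- the input lines carry $x$ and the output lines carry $\varphi(x)$;
- the current entering each input terminal, or leaving each output terminal, is numerically equal to the potential of that terminal.

**Lemma 1 (Interconnection).** Connect matched blocks so that each output line feeds one input line or a termination. Let each input line be fed by one output line, be grounded, or have a voltage source across it. Cycles are allowed.

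Suppose numbers can be assigned to the lines consistently with all block maps, with $0$ on grounded lines and $E/2$ on a line with source voltage $E$. Then the circuit has a steady state in which the lines carry these numbers.

*Proof.* In each block, take the potentials and currents supplied by the definition. At a junction the potentials agree, and the current delivered equals the current drawn by the next block or termination. The two terminals of a source draw opposite currents, as required. Thus KCL holds at every node other than ground, and hence also at ground. ∎

If some lines are left as external inputs and outputs, the same argument yields a matched block, provided that a consistent assignment exists for every input.

### B. Sum and difference

The *hybrid* has input lines $1,2$ and output lines $3,4$. Eight $2\,\Omega$ resistors join

$$
3^\pm\text{ to }1^\pm\text{ and }2^\pm,\qquad 4^\pm\text{ to }1^\pm\text{ and }2^\mp .
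$$

Each input terminal is also connected to ground through $4\,\Omega$. The hybrid is matched, with map

$$
x_3=\frac{x_1+x_2}{4},\qquad x_4=\frac{x_1-x_2}{4}.\tag{2}
$$

Indeed, the currents leaving at $3^+$ and $4^+$ are $(x_1+x_2-2x_3)/2=x_3$ and $(x_1-x_2-2x_4)/2=x_4$. The currents entering at $1^+$ and $2^+$ are

$$
\frac{x_1}{4}+\frac{2x_1-x_3-x_4}{2}=x_1,\qquad
\frac{x_2}{4}+\frac{2x_2-x_3+x_4}{2}=x_2 .
$$

The negative terminals follow by symmetry.

### C. Rectification

The *rectifier* has input line $1$, output line $2$ and an internal terminated line $3$. Its four diodes are

$$
1^+\to2^+,\qquad 2^-\to1^-,\qquad 3^+\to1^+,\qquad 1^-\to3^- .
$$

For input $x$, let line $2$ carry $\max(x,0)$ and line $3$ carry $\min(x,0)$. If $x\ge0$, the first two diodes conduct current $x$ and the others are off. If $x<0$, the last two conduct current $-x$ and the first two are off. In both cases the current entering at $1^\pm$ is $\pm x$. The rectifier is therefore matched, with map $\max(x,0)$.

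### D. Programs

A *program* is a list of instructions without branches or loops. Each instruction computes a value from the inputs, the constant $0$ and earlier values. It applies $x+y$, $-x$ or $\max(x,0)$, or it calls a matched block with a positively homogeneous map. The length of a program counts its inputs, outputs, instructions and operands.

Programs can compute maxima, minima and

$$
\operatorname{clip}(y,w)=\max(-w,\min(y,w)).
$$

Multiplication by $2^l$ takes $l$ additions.

**Lemma 2 (Realization of programs).** From a program of length $T$ computing $\varphi$, one can construct a matched block with map $4^{-D}\varphi$, where $D=O(T)$. Apart from the called blocks, it has $O(T^2)$ components. The integer $D$ can be increased at a cost of $O(T)$ components per unit.

*Proof.* Keep all values on separate lines, multiplied by a common positive factor. In a *stage*, every line passes through a hybrid, either alone, with the other input grounded, or together with a second line. Unused outputs are terminated.

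By (2), a stage divides the common factor by four. Relative to the new factor, it can preserve a value, duplicate it, or add two values. A hybrid with both inputs grounded supplies $0$.

For each instruction, first use one stage per operand to make a copy of that operand. Then add the copies in a stage, exchange two nodes, or insert the rectifier or called block. Positive homogeneity preserves the common factor in the last case. Follow each instruction by a stage, and also begin and end the block with a stage. There are $O(T)$ stages with $O(T)$ lines each. Further stages increase $D$. ∎

### E. Division

Fix an integer $B\ge1$ and consider the program

$$
\Phi(y,a,w)=a+\sum_{l=0}^{B-1}2^l\operatorname{clip}(y,w_l).
$$

Lemma 2 gives a block with two outputs, both equal to $\Phi/\Lambda$. Here $\Lambda>2^B$ is a power of four. The size of the block and $\log\Lambda$ are polynomial in $B$. Connect the first output to the input $y$, and call the result the *divider*.

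As a function of $y$, the map $\Phi$ has Lipschitz constant at most $2^B-1<\Lambda$. Hence

$$
\Lambda y=\Phi(y,a,w)\tag{3}
$$

has exactly one solution for every real $(a,w)$. By Lemma 1, the divider is a matched block whose output is this solution. Uniqueness shows that its map is positively homogeneous, so programs may call it.

**Lemma 3 (Exact division).** Let $s\ge0$, and let $N,d$ be integers with $|N|<2^B$ and $1\le d<2^B$. Put $e=\Lambda\bmod d$, with binary digits $e_l$, and define the integer $\hat N=N(\Lambda-e)/d$. On the inputs

$$
a=s\hat N,\qquad w_l=2^Bs\,e_l,
$$

the divider returns $sN/d$.

*Proof.* For $y=sN/d$ we have $|y|\le2^Bs$, so $\operatorname{clip}(y,w_l)=e_ly$. Therefore $\Phi=(\Lambda-e)y+ey=\Lambda y$, which is (3). ∎

### F. Connecting the blocks

The circuit consists of parallel *channels* followed by a median. Each channel decomposes $b$ into positive multiples of at most $m$ integer vectors and assembles $f(b)$ from them. Define the integers $Q,K,M$ by

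$$
Q=2^{m^2}(4H)^m,\qquad 2^K=8HQ,\qquad M=2HQ .
$$

A channel has a parameter $\theta\le2^{-K-1}$, which is a negative power of two.

**Converter.** Given $r,s$ with $|r|\le s$, put $x_1=r$ and compute, for $l=1,\dots,K$,

$$
w_l=\min\bigl(\max(x_l/\theta-s,0),s\bigr),\qquad x_{l+1}=2x_l+s-2w_l.\tag{4}
$$

Comparison $l$ is *undecided* if $\theta s<x_l<2\theta s$. Otherwise $w_l=\beta_ls$ for a bit $\beta_l$. The bits encode the number $\sum_{l=1}^K(2\beta_l-1)2^{-l}$, which will approximate $r/s$.

**Discrete computation.** We use the algorithm of [19, Proposition 1.39]. Given $\alpha\in\mathbb Q^m$ and a rational $\epsilon\in(0,1)$, it finds in polynomial time $p\in\mathbb Z^m$ and an integer $q$ with $\|q\alpha-p\|_\infty\le\epsilon$ and $1\le q\le2^{m(m+1)/4}\epsilon^{-m}$.

For $k\le m$, consider the following computation on bits that encode $k$ vectors $\alpha_1,\dots,\alpha_k$. For each $i\le k$, apply this deterministic algorithm with $\epsilon=1/(4H)$ to obtain

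$$
\|q_i\alpha_i-p_i\|_\infty\le\frac1{4H},\qquad1\le q_i\le Q.\tag{5}
$$

Then use (P2) to compute

$$
u_0=0,\qquad u_i=Mu_{i-1}+p_i,\qquad
\rho_k=\frac{f(u_k)-Mf(u_{k-1})}{q_1\cdots q_k}.\tag{6}
$$

This takes polynomial time on every input. Hence there is a polynomial $B$ such that each entry of $\rho_k$ is a fraction $N/d$ with $|N|<2^B$ and $1\le d<2^B$. Fix the divider with this $B$. The computation returns $q_k$, $p_k$ and, for each entry of $\rho_k$, the integers $e,\hat N$ of Lemma 3. Signed integers are returned as differences of two nonnegative binary numbers.

A polynomial-time computation on inputs of a given length can be converted in polynomial time into a Boolean circuit of AND and NOT gates [20, Chapter 6]. A program evaluates that circuit *at level* $s$ by representing a bit $\beta$ as $\beta s$, AND as $\min$, and NOT as $w\mapsto s-w$. For an integer output $P$, the product $sP$ is then a fixed integer combination of the bit signals.

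**Channel.** Set $r_1=b$. In round $k=1,\dots,m$, do the following.

1. Compute $s_k=\|r_k\|_\infty$. Apply (4) to each entry of $r_k$, with $s=s_k$, to obtain the bit signals of $\alpha_k$.
2. For every converter output $w$ of an earlier round, form $\min(w,s_k)$. Evaluate the $k$th Boolean circuit at level $s_k$ on these signals and those of step 1.
3. With $w_l$ now denoting the bit signals of $q_k$, compute entrywise
$$
r_{k+1}=\sum_l2^l\operatorname{clip}(r_k,w_l)-s_kp_k.\tag{7}
$$
4. For each entry of $\rho_k$, call a divider with inputs $s_k\hat N$ and $2^Bs_ke_l$.

The channel returns the sum over $k$ of the vectors obtained in step 4. It is a fixed program, so it has an output for every $b$, even when a comparison is undecided and the signals do not represent bits.

**Complete circuit.** Put

$$
G=2^K(2Q)^m,\qquad\Delta=(m+1)!\,G^m,
$$

and let $\Theta$ be the least power of two with $\Theta\ge2\Delta^2$. In particular, $\Theta\ge2^{K+1}$. Use $2m^2+1$ channels, with parameters $\theta_i=\Theta^{-i}$ for $i=1,\dots,2m^2+1$. Take the entrywise median of their outputs with a sorting network.

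This program has polynomial length. Realize it by Lemma 2, with attenuation $4^{-D}$, and terminate the outputs. Across input line $i$, connect a source of voltage

$$
E_i=\kappa b_i,\qquad\kappa=2\cdot4^D.\tag{8}
$$

The whole construction takes polynomial time. All resistances are $1$, $2$ or $4\,\Omega$, so they can be formed from $4\,\Omega$ resistors in parallel.

## IV. Analysis of the circuit

### A. Steady state

Let $v$ collect the potentials of the nodes other than ground. Let $Y$ be the nodal conductance matrix, so that $v^TYv$ is the dissipated power. Let $\mathcal P$ be the polyhedron defined by the source equations and the diode inequalities. Unmarked norms are Euclidean.

KCL and the diode laws are the Karush–Kuhn–Tucker (KKT) conditions for minimizing $\frac12v^TYv$ over $\mathcal P$, with the source and diode currents as multipliers [2], [21]. Thus $v^*\in\mathcal P$ is a steady state exactly when

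$$
(v-v^*)^TYv^*\ge0\qquad\text{for all }v\in\mathcal P.\tag{9}
$$

Let $v^0$ equal $\pm E_i/2$ at the source terminals and zero elsewhere. No diode touches a source terminal, so $v^0\in\mathcal P$. Each source terminal has total conductance $5/4$ to nodes at which $v^0$ vanishes. Therefore

$$
(v^0)^TYv^0=\tfrac58\|E\|^2.\tag{10}
$$

### B. Passivity and settling time

**Proposition 1 (Uniform dissipation).** For every $v$ we have $v^TYv\ge\|v\|^2/9$. Consequently the steady-state potentials exist and are unique.

*Proof.* Consider a $2\,\Omega$ resistor of a hybrid, with potential $x$ at its input end and $y$ at its output end. We have

$$
\frac{x^2}{8}+\frac{(x-y)^2}{2}\ge\frac{x^2+y^2}{18},
$$

because the difference is $\frac{41}{72}x^2-xy+\frac49y^2$, which has negative discriminant.

Sum over the eight such resistors. Each terminal occurs twice, so the left side becomes the power dissipated in the hybrid. The right side becomes one ninth of the sum of its squared terminal potentials.

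Every node is a terminal of a hybrid or has a $1\,\Omega$ resistor to ground. Summing over the circuit proves the inequality. A positive definite quadratic form has exactly one minimizer on the nonempty polyhedron $\mathcal P$. ∎

Now add parasitic capacitances, described by a symmetric matrix $C$ with eigenvalues in $[C_{\min},C_{\max}]$, where $C_{\min}>0$. For constant sources, a transient is a locally absolutely continuous curve $v(t)\in\mathcal P$ such that, for almost every $t$,

$$
(w-v)^T(C\dot v+Yv)\ge0\qquad\text{for all }w\in\mathcal P.\tag{11}
$$

This is the gradient flow of a closed proper convex function in the inner product defined by $C$. Such a flow has a unique solution from every initial point in $\mathcal P$ [22, Chapter III].

**Proposition 2 (Settling time).** Every transient satisfies

$$
\|v(t)-v^*\|\le\sqrt{C_{\max}/C_{\min}}\;\exp\!\Big(-\frac{t}{9C_{\max}}\Big)\,\|v(0)-v^*\|.\tag{12}
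$$

Moreover, $\|v^0-v^*\|\le3\kappa\|b\|$.

*Proof.* Put $\delta=v-v^*$. Adding (9) to (11) with $w=v^*$ gives

$$
\tfrac12\tfrac{d}{dt}\,\delta^TC\delta\le-\delta^TY\delta\le-\frac{\delta^TC\delta}{9C_{\max}} .
$$

Integration yields (12). By (9), we also have $(v^0-v^*)^TY(v^0-v^*)\le(v^0)^TYv^0$. The last claim follows from (10) and Proposition 1. ∎

### C. Equivalence of the circuit and the linear program

**Assumption 1.** The data $A,c$ are rational, and (1) has an optimizer for at least one right-hand side.

The dual constraints do not depend on $b$, so (1) then has an optimizer whenever it is feasible. The feasible right-hand sides form a polyhedral cone. Let $z(b)$ be the shortest vector for which $b+z(b)$ lies in this cone. Let $V(b)$ be the least-norm optimizer for the right-hand side $b+z(b)$.

**Theorem 1 (Passive circuit equivalence).** Let Assumption 1 hold. In deterministic polynomial time one can construct from $(A,c)$ a positive integer $\kappa$ and a network of equal positive resistors and ideal diodes with $m$ input ports. For every $b\in\mathbb R^m$, applying the voltages $\kappa b_i$ to these ports gives the following.

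1. The steady-state potentials exist and are unique.
2. Designated nodes have the potentials $V(b)$ and $z(b)$. In particular, the $z$ nodes are all at zero exactly when (1) is feasible, and the $V$ nodes then give an optimizer of (1).
3. With parasitic capacitances, every transient converges to this state according to (12).

More generally, the same construction and statements apply, with output $f(b)$, to every map satisfying (P1) and (P2).

**Remark 1.** The optimal sets may be unbounded, and the LP may be degenerate or have redundant constraints. No sign condition is imposed on $A$ or $c$.

**Remark 2.** Starting from $v^0$, the error is at most $\varepsilon$ once

$$
t\ge9C_{\max}\ln\!\big(3\kappa\|b\|\sqrt{C_{\max}/C_{\min}}\,/\varepsilon\big).
$$

Since $\log\kappa$ is polynomial, this is a polynomial bound on the settling time.

The proof has three steps. We verify (P1) and (P2), show that a channel is exact when none of its comparisons is undecided, and show that this holds for most channels.

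**Lemma 4 (Solution map).** Under Assumption 1, the map $f(b)=(V(b),z(b))$ satisfies (P1) and (P2).

*Proof.* The value $f(u)$ is obtained by solving a convex quadratic program for $z$, an LP for the optimal cost, and a convex quadratic program for $V$. Such problems with rational data can be solved exactly in polynomial time [23], [24]. This proves (P2).

Let $J$ be a set of rows containing all the equalities. Let $\mathcal M_J$ consist of the vectors in $\mathbb R^m$ that vanish outside $J$ and are nonnegative on inequality rows. Call $J$ *dual feasible* if $-c\in A^T\mathcal M_J$. For such $J$, let $\Gamma_J$ be the cone of all $(b,V,z,\lambda,\mu)$ with

$$
\begin{gathered}
(AV-b-z)_i=0\quad(i\in J),\qquad (AV-b-z)_i\le0\quad(i\notin J),\\
z\in\mathcal M_J,\qquad A^Tz=0,\\
\lambda\in\mathcal M_J,\qquad\mu\ge0,\qquad V+A^T\lambda+\mu c=0 .
\end{gathered}\tag{13}
$$

The first two lines give the KKT conditions for minimizing $\frac12\|z\|^2$ over pairs $(V,z)$ with $V$ feasible for $b+z$. The multiplier is $z$ itself. Hence $z=z(b)$.

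Since $J$ is dual feasible, complementary slackness shows that $V$ is optimal for $b+z$. The last line gives the KKT conditions for minimizing $\frac12\|V\|^2$ over feasible points of at most the optimal cost. Hence $V=V(b)$.

Conversely, given $b$, let $J$ be the set of rows active at $V(b)$ for the right-hand side $b+z(b)$. The KKT conditions are necessary under linear constraints. Thus $J$ is dual feasible and (13) holds for some $\lambda,\mu$.

It follows that the projections $\mathcal C_J$ of the cones $\Gamma_J$ onto the $b$ coordinates cover $\mathbb R^m$. The graph of $f$ over $\mathcal C_J$ is a convex cone. So $f$ is additive and positively homogeneous on $\mathcal C_J$, and agrees there with a linear map.

Finally, a rational polyhedron described by inequalities of length at most $\ell$ has generators of length polynomial in $\ell$ and the dimension, and conversely [23, Theorem 10.2]. These bounds are explicit and do not depend on the number of inequalities or generators. Apply this to $\Gamma_J$, project the generators, and apply the converse to $\mathcal C_J$. Clearing denominators in each inequality gives (P1). ∎

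From now on, $f$ is any map satisfying (P1) and (P2), and $b$ is fixed. Call a channel *clean* if none of its comparisons is undecided.

**Lemma 5 (Clean channels are exact).** A clean channel returns $f(b)$.

*Proof.* Consider a converter with $s>0$. If $\beta_l=0$, then $x_l\le\theta s$ and $x_{l+1}=2x_l+s$. If $\beta_l=1$, then $x_l>0$ and $x_{l+1}=2x_l-s$. Induction gives

$$
-s\le x_l\le(1+2^l\theta)s,
$$

and so $|x_{K+1}|\le2s$. Unwinding (4), we obtain

$$
\Big|\frac rs-\sum_{l=1}^K(2\beta_l-1)2^{-l}\Big|=\frac{|x_{K+1}|}{2^Ks}\le\frac1{4HQ}.\tag{14}
$$

We claim that every round with $s_k>0$ contributes $s_k\rho_k$ to the output and satisfies

$$
r_{k+1}=q_kr_k-s_kp_k,\qquad s_{k+1}\le\frac{s_k}{2H}.\tag{15}
$$

By induction, $s_k\le s_i$ for $i<k$. Step 2 therefore brings all earlier bits to level $s_k$, and the Boolean circuit is evaluated correctly. Since $\|r_k\|_\infty=s_k$, we have $\operatorname{clip}(r_k,\beta s_k)=\beta r_k$ for a bit $\beta$. Thus (7) gives the equation in (15). The inequality follows from (5) and (14), and Lemma 3 gives the contribution $s_k\rho_k$. This proves the claim.

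If $s_k=0$, all signals computed in round $k$ and in later rounds vanish.

For $s_k>0$, (15) gives $\|q_kr_k/s_k-p_k\|_\infty\le1/2$. In particular, $\|p_k\|_\infty\le q_k\le Q$. If an entry of $r_k$ equals $0$ or $\pm s_k$, the corresponding entry of $r_{k+1}/s_k$ is an integer of absolute value at most $1/2$, and hence zero. The support of $r_k$ therefore shrinks strictly until $r_k$ vanishes. If $\nu\le m$ is the number of nonzero residuals, then

$$
b=\sum_{k=1}^{\nu}\frac{s_kp_k}{q_1\cdots q_k}.\tag{16}
$$

Let $h\in\mathbb Z^m$ with $\|h\|_1\le H$. For $k\le\nu$, (15) gives

$$
q_kh^Tr_k=s_kh^Tp_k+h^Tr_{k+1},\qquad|h^Tr_{k+1}|\le s_k/2 .
$$

Since $h^Tp_k$ is an integer, $h^Tb$ has the sign of the first nonzero term of $h^Tp_1,\dots,h^Tp_\nu$, and is zero if there is none. Likewise, because $|h^Tp_i|\le HQ<M$, the integer $h^Tu_k$ has the sign of the first nonzero term of $h^Tp_1,\dots,h^Tp_k$, and is zero if there is none. Hence $h^Tb\ge0$ implies $h^Tu_k\ge0$ for all $k\le\nu$.

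Choose a cone from (P1) that contains $b$. We have shown that it also contains $u_0,\dots,u_\nu$. Let $F$ be a linear map agreeing with $f$ on this cone. Then (6) gives $\rho_k=Fp_k/(q_1\cdots q_k)$, and (16) gives

$$
\sum_{k=1}^\nu s_k\rho_k=Fb=f(b).\qquad∎
$$

**Lemma 6 (Most channels are clean).** At most $m^2$ channels are not clean.

*Proof.* Consider the finite set

$$
\Omega=\{|g^Tb|:g\in\mathbb Z^m,\ \|g\|_\infty\le G\}\setminus\{0\}.
$$

Suppose channel $i$ is not clean. Take its first round $k$ with an undecided comparison, and the first undecided comparison $l$ in one converter of that round. The earlier rounds satisfy (15), with $q_j\le Q$ and $\|p_j\|_\infty\le Q$. Each $s_j$ is an entry of $r_j$ up to sign.

By induction, $s_k$ and the entries of $r_k$ are integer combinations of the entries of $b$, with coefficients bounded by $(2Q)^{k-1}$. By (4), the same holds for $x_l$ with the bound $(2^l-1)(2Q)^{k-1}\le G$. Therefore

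$$
x_l,s_k\in\Omega,\qquad\theta_i<x_l/s_k<2\theta_i.\tag{17}
$$

We next show that $\Omega$ contains no elements $a_0,\dots,a_m$ with $a_j>\Delta a_{j+1}$ for all $j<m$. Suppose it does, and write $a_j=|g_j^Tb|$. By Cramer's rule, there is a nontrivial integer relation $\sum_j\gamma_jg_j=0$ with $|\gamma_j|\le m!\,G^m$. For the first $j$ with $\gamma_j\ne0$, this gives

$$
a_j\le m!\,G^m\sum_{j'>j}a_{j'} .
$$

If $j=m$, this contradicts $a_m>0$. Otherwise it contradicts $a_j>\Delta a_{j+1}$.

Now repeatedly take the largest remaining $a\in\Omega$ and remove all elements in $[a/\Delta,a]$. By the preceding paragraph, at most $m$ such intervals cover $\Omega$. The ratios of elements of $\Omega$ thus lie in at most $m^2$ intervals of the form $[\eta,\Delta^2\eta]$.

Two ratios (17) from different channels differ by a factor greater than $\Theta/2\ge\Delta^2$. Each interval therefore accounts for at most one channel. ∎

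*Proof of Theorem 1.* By Lemma 4, it suffices to treat a map satisfying (P1) and (P2). By Lemmas 5 and 6, at least $m^2+1$ of the $2m^2+1$ channels return $f(b)$. Their median is therefore $f(b)$, for every real $b$.

By Lemma 2, the constructed block is matched with map $4^{-D}f$. The sources (8) put $4^Db$ on its input lines. Lemma 1 gives a steady state whose output lines carry

$$
4^{-D}f(4^Db)=f(b).
$$

Their positive terminals are the designated nodes. Proposition 1 shows that these are the only steady-state potentials, and Proposition 2 gives convergence. ∎

## V. Example applications

### A. Quadratic programming and MPC

Replace the cost in (1) by $\frac12V^TWV+c^TV$, where $W$ is rational, symmetric and positive definite. Regard both $b$ and $c$ as inputs. The proof of Lemma 4 applies with all sets $J$ allowed, and with the last line of (13) replaced by

$$
\lambda\in\mathcal M_J,\qquad WV+c+A^T\lambda=0 .
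$$

Thus one passive network, built in polynomial time from $(W,A)$, solves the quadratic program for every real $c$ and every feasible real $b$.

In linear MPC with rational data, the varying LP or quadratic program data are affine in the measured state $x$. They are therefore linear in $(x,\xi)$, evaluated at $\xi=1$. Composition with a rational linear map included in the data preserves (P1) and (P2).

The control law is consequently realized exactly on its whole feasible set, with one source per state and one constant source. The circuit size is polynomial in the length of the optimization problem, however many affine pieces the law has.

### B. The cost voltage of the crossbar

Let $n\ge2$ be even and $\gamma>0$. Consider

$$
\min V_n\quad\text{s.t.}\quad V_j+2V_{j+1}=0\ \ (j<n),\qquad V_1\le\gamma .
$$

The unique optimizer is $V_j=\gamma(-1/2)^{j-1}$, with cost $-2^{1-n}\gamma$. The data are nonnegative, and $A$ is square and invertible, so the dual optimizer is also unique. All assumptions of [1] hold.

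The steady-state equations of [1] include

$$
AV=\operatorname{diag}(A\mathbf 1)U+I,\qquad
cU_{\rm cost}+A^TU=\operatorname{diag}(c+A^T\mathbf 1)V,\qquad I_{\rm ineq}\ge0,
$$

where $U$ and $I$ are the potentials and currents of the constraint nodes. Suppose they hold at the optimizer. Then $AV=(0,\dots,0,\gamma)^T$ and $U_n\le\gamma$.

Multiply the second equation by $V^T$. The entries of $c+A^T\mathbf 1$ are nonnegative and the first is $2$, so

$$
U_{\rm cost}\,c^TV\ge2\gamma^2-\gamma U_n\ge\gamma^2 .
$$

Hence $U_{\rm cost}\le-2^{n-1}\gamma$. The crossbar needs an exponentially large cost voltage, although every output is at most $\gamma$ in magnitude. Moreover, no single cost voltage works for all right-hand sides.

### C. The input scale of a passive circuit

Consider any network of positive resistors, ideal diodes and voltage sources with positive definite $Y$. It has the classical no-gain property $|v_j^*|\le\sum_i|E_i|$.

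To see this, let $S$ be the union of the intervals between the two terminal potentials of each source, and put $\psi(x)=\int_0^x\mathbf 1_S$. Applying $\psi$ to all potentials preserves the source equations and diode inequalities, and does not increase the dissipation. Uniqueness of the minimizer gives $v^*_j=\psi(v^*_j)$, which proves the bound.

For an LP with the constraints $V_j+2V_{j+1}=0$ for $j<n$ and $V_n=\gamma$, the output satisfies $|V_1|=2^{n-1}|\gamma|$. Any such network driven by the sources $\kappa b_i$ must therefore have $\kappa\ge2^{n-1}$. The factor $\kappa$ in Theorem 1 cannot be made polynomial.

## VI. Conclusion

Equal positive resistors and ideal diodes suffice to solve every solvable LP with rational matrix and cost, and every feasible strictly convex quadratic program with rational matrices. One polynomial-size circuit is exact for all real right-hand sides, detects infeasibility, and converges at a rate independent of the problem.

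We have not optimized the degree of the polynomial, and we prove no guarantee at fixed component tolerances. It remains open whether a passive circuit can approach the size of the crossbar, and whether its size can be bounded by a polynomial in $m$ and $n$ alone.
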